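# Wavelet-Based Weighted LASSO in Functional Linear Regression: Minimax Prediction Exponents for Every Covariance

Claude

*Autonomous unpublished manuscript*

Expanding the coefficient function in wavelets turns scalar-on-function regression into a variable selection problem whose variables may be correlated in any way. We ask how much predictive accuracy this reduction gives up. The curves are sub-Gaussian with an unknown and otherwise unrestricted covariance, and the errors are Gaussian with known variance. The wavelet coefficients lie in a class that is closed under shrinkage and sign changes and has polynomially decaying tails. For every such covariance and every such convex class, a norm-constrained LASSO, with weights computed by a convex program, attains the minimax exponent of the prediction risk for that covariance. It is within a factor $O(\log n)$ of the minimax risk whenever that risk is regularly varying. Best subset selection has the same guarantees in probability, without convexity and without knowledge of the class. We give a formula for the exponent. We also show that on the Besov ball $\mathcal B^s_{1,1}$, $s>1/2$, linear estimators have a strictly smaller exponent whenever the minimax exponent is below one.

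**Key Words:** Besov space; Functional data analysis; Hyperrectangle; Oracle inequality; Variable selection.

## 1. INTRODUCTION

In spectroscopy and many other fields, a scalar outcome has to be predicted from a curve. The usual model is

$$y_i=\int_0^1 x_i(t)\,\omega(t)\,dt+\varepsilon_i,\qquad i=1,\dots,n, \tag{1}$$

where the $x_i$ are independent copies of a random function $X$ and $\omega$ is unknown. When $\omega$ has sharp local features, Zhao, Ogden, and Reiss (2012) proposed to regress the response on the wavelet coefficients of the curves by the LASSO (Tibshirani 1996). In their experiments this tended to predict better than penalized splines, and Zhao, Chen, and Ogden (2015) went on to study weighted versions. The convergence theorem of Zhao, Ogden, and Reiss involves the smallest eigenvalue of the design. It needs more curves than coefficients and is not accompanied by a lower bound.

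This leaves open whether selecting wavelet coefficients is the right thing to do. For directly observed signals there is a well-known justification. Besov balls are unions of hyperrectangles in the wavelet domain, and thresholding comes within a logarithmic factor of the minimax risk of every hyperrectangle (Donoho, Liu, and MacGibbon 1990; Donoho 1993; Donoho and Johnstone 1994). The argument extends to inverse problems whose operator is nearly diagonalized by wavelets (Donoho 1995). In model (1), however, the operator is determined by the covariance of $X$, which is unknown and need have no relation to the basis.

Several lines of work allow a general covariance. Cai and Yuan (2012) found the minimax prediction rate over a Hilbert ball, where a linear estimator is optimal. For general classes, metric entropy describes the minimax rate implicitly (Yang and Barron 1999), and least squares over the class attains it under entropy conditions (Birgé and Massart 1993). Neither result concerns variable selection. Upper bounds for the LASSO with highly correlated variables were obtained by van de Geer and Lederer (2013), by Dalalyan, Hebiri, and Lederer (2017), and, for functional predictors, by Koltchinskii and Minsker (2014). The last two articles exploit the closeness of the variables to a low-dimensional subspace, and we borrow this idea. In approximation theory, Siegel and Xu (2022) showed that greedy selection attains the entropy rate on the convex hull of any dictionary when that rate is faster than $m^{-1/2}$. Their setting corresponds to an $\ell_1$ ball of coefficients.

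This article extends the hyperrectangle justification to every covariance, for prediction loss, sub-Gaussian curves, and Gaussian errors. Our classes are closed under coordinatewise shrinkage and sign changes and have some positive smoothness. First, we construct a weighted LASSO that attains the minimax exponent on every convex class of this kind. The benchmark is the minimax risk for the actual distribution of the curves, not for a least favorable one. Second, we prove an oracle inequality that compares best subset selection with the minimax risks of the hyperrectangle through the true coefficients. This covers nonconvex classes as well. Finally, we derive a formula for the exponent and use it to compare the LASSO with linear methods.

The key step is a lower bound. The optimality conditions of the program that chooses the weights yield Gaussian priors that nearly fit inside a hyperrectangle, and the Bayes risks of these priors bound the value of the program. Juditsky and Nemirovski (2018) used Gaussian priors obtained by duality to prove near-optimality of linear estimators. Our bound is a sum over scales, like the inequalities of Milman and Pisier (1987) in convex geometry and of Krieg and Ullrich (2021) in sampling theory. The sum converges for rates polynomially faster than $n^{-1/2}$, and square-integrable curves always put our classes in that range.

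Section 2 describes the estimators, and Section 3 states their optimality properties. Section 4 makes comparisons with other methods, and Section 5 discusses limitations. All proofs are in the Appendix.

## 2. WAVELET-BASED WEIGHTED LASSO

### 2.1 Wavelet Bases and Coefficient Classes

Let $\psi_1,\psi_2,\dots$ be a periodic orthonormal wavelet basis of $L^2[0,1]$, ordered from coarse to fine, and write $\omega=\sum_j\beta_j\psi_j$. The *hyperrectangle through $\beta$* is

$$\mathcal H(\beta)=\{b:\ |b_j|\le|\beta_j|\text{ for all }j\}.$$

A class $\Theta\subset\ell_2$ is *solid* if $\mathcal H(\beta)\subset\Theta$ for every $\beta\in\Theta$.

Divide $\beta$ into blocks $\beta_{(\ell)}$ of sizes $N_\ell=1,1,2,4,\dots$, one for the scaling coefficient and one for each resolution level. The Besov ball $\mathcal B^s_{p,q}$ is defined by

$$\Big\|\big(N_\ell^{\,s+1/2-1/p}\,\|\beta_{(\ell)}\|_p\big)_\ell\Big\|_q\le1 .$$

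It is solid for all $0<p,q\le\infty$ and convex for $p,q\ge1$. Small values of $p$ allow spiky functions. The intersection of a Sobolev ellipsoid with an $\ell_r$ ball, which corresponds to the assumptions of Zhao, Ogden, and Reiss (2012), is also solid, and is convex for $r\ge1$. Theorems 1–3 use only the orthonormality of the basis.

### 2.2 The Prediction Problem in the Wavelet Domain

Put $z_j=\int X\psi_j$. We regard the $z_j$ as elements of $L^2(P)$, with norm $\|f\|=(Ef^2)^{1/2}$. Let $\Gamma$ be the covariance of $X$, and write $\|b\|_\Gamma=\|\sum_jb_jz_j\|$. Then $\|\hat\beta-\beta\|_\Gamma^2$ is the excess squared error in predicting the response of a new curve. The minimax risk is

$$R_n(\Theta)=\inf_{\hat\beta}\ \sup_{\beta\in\Theta}\ E\|\hat\beta-\beta\|_\Gamma^2 .$$

The estimators in this infimum may use $\Theta$ and the distribution of $X$. Ours will not use that distribution.

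Fix $D\ge1$, let $N$ be the smallest power of two with $N\ge n^D$, and set

$$L=\log N,\qquad \eta=5\sigma\sqrt{L/n},$$

where $\sigma^2$ is the error variance. Let $Z$ be the $n\times N$ matrix with entries $\int x_i\psi_j$ and columns $Z_j$. Let $Y=(y_1,\dots,y_n)^T$ and $\|u\|_n^2=n^{-1}\sum_iu_i^2$. We write $\beta^N$ for the first $N$ coordinates of $\beta$, put $\Theta^N=\{\beta^N:\beta\in\Theta\}$, and extend vectors in $\mathbb R^N$ by zeros.

### 2.3 Variable Selection

Given weights $w_j\ge0$ and a bound $B$ on $\|\beta\|_2$, the weighted LASSO is

$$\hat\beta\in\operatorname*{argmin}_{b\in\mathbb R^N,\ \|b\|_2\le B}\Big\{\|Y-Zb\|_n^2+\eta\sum_{j=1}^Nw_j|b_j|\Big\}. \tag{2}$$

The constraint serves to carry the fit from the observed curves to new ones.

We also consider best subset selection, with a penalty of the type studied by Foster and George (1994) and Birgé and Massart (2001):

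$$\tilde\beta\in\operatorname*{argmin}_{b\in\mathbb R^N,\ \|b\|_0\le n^{2/3}}\big\{\|Y-Zb\|_n^2+\eta^2\|b\|_0\big\}. \tag{3}$$

Here $\|b\|_0$ counts the nonzero entries of $b$.

### 2.4 Choice of the Weights

By a *shape* we mean a solid, convex, compact set $K\subset\mathbb R^N$. Given a shape, find the $n\times n$ matrix

$$\hat S=\operatorname*{argmin}_S\Big\{\eta^2\|S\|_{\rm HS}^2+2\eta\max_{b\in K}\sum_{j=1}^N|b_j|\,\|(I-S)Z_j\|_n\Big\}, \tag{4}$$

where $\|\cdot\|_{\rm HS}$ is the Hilbert–Schmidt norm. This is a convex program that does not involve the responses. For a Besov shape, the inner maximum is an explicit dual Besov norm.

Let $F$ be the span of the right singular vectors of $I-\hat S$ with singular values below $1/2$, and let $P_F$ be the projection onto $F$. We take

$$w_j=\|(I-P_F)Z_j\|_n,\qquad d=\dim F. \tag{5}$$

Thus each variable is penalized according to its residual after regression on $d$ common factors.

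To adapt to an unknown class, we allow a list of at most $N$ shapes $K_t$. We compute (4), (5), and (2) for each of them. We then keep the fit for which the minimum value in (2), plus $\eta^2d_t$, is smallest. From now on $\hat\beta$ denotes this fit.

## 3. OPTIMALITY OF THE WAVELET-BASED ESTIMATORS

We work under three assumptions.

**A1.** The errors are independent $N(0,\sigma^2)$ variables, independent of the curves, and $\sigma>0$ is known.

**A2.** $EX=0$ and $E\int X^2\le M^2$. Moreover, $E\exp\{f^2/(\kappa^2\|f\|^2)\}\le2$ for every nonzero $f=\int Xh$ with $h\in L^2[0,1]$.

**A3.** $\Theta$ is solid, and for some $a>0$ every $\beta\in\Theta$ satisfies $\sum_{j\ge m}\beta_j^2\le B^2m^{-2a}$ for all $m\ge1$. The resolution is chosen so that $D\ge1/(2a)$.

Assumption A2 holds for every centered Gaussian element of $L^2[0,1]$, so it excludes no covariance operator. Assumption A3 holds for $\mathcal B^s_{p,q}$ with $a=s-(1/p-1/2)_+$ whenever this number is positive.

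Below, $C$, $c$, and $n_0$ are positive constants that depend only on $\sigma,\kappa,M,B,a,D$. They do not otherwise depend on $\Gamma$ or $\Theta$. Our bounds are stated in terms of

$$\bar R_n(\Theta)=\sum_{k\ge1}2^k\,R_{4^kn}(\Theta).$$

If $R_n\asymp n^{-\gamma}$ with $\gamma>1/2$, then $\bar R_n\asymp R_n$.

**Theorem 1.** *Assume A1–A3. Suppose that some shape in the list satisfies $\rho^{-1}K_t\subset\Theta^N\subset\rho K_t$ with $\rho\ge1$. Then, for $n\ge n_0$,*

$$\sup_{\beta\in\Theta}E\|\hat\beta-\beta\|_\Gamma^2\le C\rho^2\log n\,\big\{\bar R_n(\Theta)+n^{-1}\big\}.$$

For any convex $\Theta$ we can use the closure of $\Theta^N$ as the only shape, with $\rho=2$.

One list also serves the convex Besov scale. Take the Besov shapes with $(s,1/p,1/q)$ on a grid of mesh $1/L$ in $[0,s_0]\times[0,1]^2$. There are $O(\log^3n)$ of them. Rounding one parameter to the grid changes the norm on $\mathbb R^N$ by a factor of at most $N^{1/L}=e$. Hence, for large $n$, a single estimator satisfies Theorem 1 with $\rho=e^3$ for every $\mathcal B^s_{p,q}$ that has $p,q\ge1$ and $s\le s_0$ and obeys A3.

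The next result requires neither convexity nor a list.

**Theorem 2.** *Assume A1–A3. For $n\ge n_0$ and every $\beta\in\Theta$, with probability at least $1-C/n$,*

$$\|\tilde\beta-\beta\|_\Gamma^2\le C\log n\,\big\{\bar R_n(\mathcal H(\beta))+n^{-1}\big\}.$$

*Furthermore,*

$$\sup_{\beta\in\Theta}R_n(\mathcal H(\beta))\le R_n(\Theta)\le C\log n\,\Big\{\sup_{\beta\in\Theta}\bar R_n(\mathcal H(\beta))+n^{-1}\Big\}.$$

The benchmark in the first inequality belongs to a statistician who knows the distribution of the curves and the bounds $|\beta_j|$, and who may use any estimator. For orthogonal designs, the corresponding comparison is the ideal spatial adaptation of Donoho and Johnstone (1994).

It remains to relate $\bar R_n$ to $R_n$ and to compute the rate. Define

$$\Delta_m=\sup_{\beta\in\Theta}\ \inf_{\dim F\le m}\ \sum_{j\ge1}|\beta_j|\operatorname{dist}(z_j,F), \tag{6}$$

where $F$ ranges over subspaces of $L^2(P)$. Put

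$$\delta=\liminf_{m\to\infty}\frac{\log(1/\Delta_m)}{\log m},\qquad \gamma=\liminf_{n\to\infty}\frac{\log\{1/R_n(\Theta)\}}{\log n}.$$

We call $\gamma$ the *minimax exponent*. It is the supremum of the numbers $\gamma'$ with $R_n=O(n^{-\gamma'})$. In asymptotic statements, the class and the distribution of $X$ are fixed.

**Theorem 3.** *Assume A1–A3, and suppose that $\|\beta\|_\Gamma>0$ for some $\beta\in\Theta$.*

*(a) We have $\delta\ge a$ and*

$$\gamma=\frac{2\delta+1}{2\delta+2}>\frac12,$$

*with $\gamma=1$ if $\delta=\infty$. For convex $\Theta$, exchanging the supremum and infimum in (6) does not change $\delta$.*

*(b) We have $\bar R_n+n^{-1}\le n^{-\gamma+o(1)}$. Also, $\bar R_n+n^{-1}=O(R_n)$ along an infinite sequence of sample sizes. The latter bound holds along all sample sizes if $R_n$ has the order of a regularly varying sequence.*

**Corollary 1.** *Under the conditions of Theorems 1 and 3, with $\rho$ fixed, the maximum risk of the weighted LASSO is at most $n^{-\gamma+o(1)}$. It is $O(R_n\log n)$ along an infinite sequence of sample sizes, and along all sample sizes in the regularly varying case. Under the conditions of Theorem 3 alone, the loss of best subset selection obeys the same bounds with probability $1-O(1/n)$, uniformly over $\Theta$.*

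As a check, consider an ellipsoid $\sum_j\nu_j^2\beta_j^2\le1$ satisfying A3. Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of the covariance of $(z_j/\nu_j)_j$. The exchanged form of (6) equals $(\sum_{i>m}\mu_i)^{1/2}$. If $\mu_i\asymp i^{-2r}$, then $\delta=r-1/2$ and $\gamma=2r/(2r+1)$, which is the exponent of Cai and Yuan (2012).

## 4. COMPARISON WITH OTHER METHODS

### 4.1 Linear Estimators

An estimator is *linear* if it has the form $\sum_iy_ih_i(x_1,\dots,x_n)$. Functional principal component regression and penalized splines (Cardot, Ferraty, and Sarda 2003) are linear when their tuning does not use the responses. Let $R_n^{\rm lin}$ be the minimax risk among linear estimators. In white noise, such estimators are suboptimal for spiky functions (Donoho and Johnstone 1998). On $\mathcal B^s_{1,1}$ the same is true for every covariance with $\gamma<1$.

**Proposition 1.** *Assume A1 and A2, and let $\Theta=\mathcal B^s_{1,1}$ with $s>1/2$. If $\gamma<1$, then*

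$$\liminf_{n\to\infty}\frac{\log(1/R_n^{\rm lin})}{\log n}\le2-\frac1\gamma<\gamma .$$

For stationary curves, spikes cost the weighted LASSO nothing in the exponent, however irregular the spectrum may be.

**Proposition 2.** *Assume A1 and A2 with $\Gamma\ne0$, and suppose that $\Gamma$ is invariant under translations modulo one. For fixed $s>1/2$, all the balls $\mathcal B^s_{p,q}$ with $1\le p,q\le\infty$ have the same minimax exponent.*

### 4.2 The LASSO With Equal Weights

Let $\hat\beta_\lambda$ be any minimizer of $\|Y-Zb\|_n^2+2\lambda\|b\|_1$ over $\mathbb R^N$. This is the estimator of Zhao, Ogden, and Reiss (2012) in a fixed basis. It can miss the minimax exponent under every rule for choosing $\lambda$.

**Proposition 3.** *Assume A1, and let $\Theta=\{\beta:\sum_jj^2\beta_j^2\le1\}$ and $D=1$. There is a Gaussian $X$ for which $\gamma\ge6/7$, while for a suitable $\beta=\beta(n)\in\Theta$,*

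$$\inf_{\lambda\ge0}\|\hat\beta_\lambda-\beta\|_\Gamma^2\ge c\,n^{-3/4}(\log n)^{-4}$$

*with probability tending to one.*

## 5. DISCUSSION

Under A1–A3, converting functional regression into variable selection loses nothing in the exponent of the prediction risk. The basis must suit the class of coefficient functions, but it need not suit the covariance of the curves. For convex classes, the weights (5) make the necessary adjustment to the covariance, and only convex programs are required. Proposition 1 gives a reason, valid for any covariance with $\gamma<1$, to expect an advantage over splines for spiky coefficient functions.

The results have several limitations. First, the finite-sample bounds involve $\bar R_n$. If the minimax risk has long plateaus, $\bar R_n$ can be much larger than $R_n$ at some sample sizes, and we claim no near-optimality there. Second, our estimator for nonconvex classes is combinatorial. Third, we assume that the first $N$ wavelet coefficients of each curve are observed exactly, and that $\sigma$, $B$, and a lower bound for $a$ are known. Sparse and noisy sampling of the curves raises further issues; see Yan and Yao (2026) for Hilbert balls. We have not studied the weights numerically.

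Finally, all of our results concern prediction. Theorem 2 has no analogue for integrated squared error at this level of generality. If $z_1=z_2\ne0$, equal multiples of $\psi_1$ and $\psi_2$ cannot be distinguished, although each has a one-dimensional hyperrectangle. The LASSO can also be suboptimal for estimation in invertible designs (Pathak and Ma 2024).

## APPENDIX: PROOFS

### A.1 Preliminaries

We take $n\ge n_0$ throughout. By A2, A3, and the Cauchy–Schwarz inequality,

$$\|b\|_\Gamma\le\sum_j|b_j|\,\|z_j\|\le M\|b\|_2,\qquad \|\beta-\beta^N\|_2\le Bn^{-1/2}\quad(\beta\in\Theta). \tag{7}$$

Let $V=\operatorname{span}(z_1,\dots,z_N)\subset L^2(P)$. For linear maps $S:V\to V$, define

$$Q(S,b)=\eta^2\|S\|_{\rm HS}^2+2\eta\sum_{j\le N}|b_j|\,\|(I-S)z_j\|,\qquad \Psi(b)=\min_SQ(S,b).$$

For a set $\Theta$, write $\Psi(\Theta)=\sup_{b\in\Theta}\Psi(b)$. The function $\Psi$ is concave in $(|b_j|)_j$. It satisfies $\Psi(\rho b)\le\rho\Psi(b)$ for $\rho\ge1$. Taking $S=0$ gives $\Psi(\Theta)\le2\eta MB$.

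**Lemma 1.** *Let $S$ be a Hilbert–Schmidt operator on a Hilbert space. Let $F$ be the spectral subspace of $(I-S)^*(I-S)$ for $[0,1/4)$. Then $\dim F\le4\|S\|_{\rm HS}^2$, and $\operatorname{dist}(z,F)\le2\|(I-S)z\|$ for every $z$.*

*Proof.* Every unit vector $f\in F$ has $\|(I-S)f\|\le1/2$, and hence $\|Sf\|\ge1/2$. Summing squares over an orthonormal basis of $F$ proves the first claim. The second follows from $(I-S)^*(I-S)\succeq(I-P_F)/4$. ∎

In particular, the subspace $F$ attached to $S:V\to V$ satisfies

$$\eta^2\dim F+\eta\sum_{j\le N}|b_j|\operatorname{dist}(z_j,F)\le4Q(S,b)\quad\text{for all }b. \tag{8}$$

We use the following inequality of Liaw et al. (2017). Let $A$ have $n$ independent isotropic rows with sub-Gaussian norm at most $\kappa$. Let $\mathcal A$ be a bounded symmetric set and $g$ a standard Gaussian vector. Then, with probability at least $1-2e^{-u^2}$,

$$\sup_{v\in\mathcal A}\big|\,\|Av\|_2-\sqrt n\,\|v\|_2\big|\le C\kappa^2\Big(E\sup_{v\in\mathcal A}\langle g,v\rangle+u\sup_{v\in\mathcal A}\|v\|_2\Big).$$

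We apply it in orthonormal coordinates of finite-dimensional spaces of linear functionals of $X$. For such a functional $f$, let $\|f\|_n$ be the norm of its vector of sample values. There are two consequences.

**(F1)** Let $W$ be a fixed space of linear functionals with $\dim W\le cn$. With probability at least $1-2e^{-cn}$, we have $\|f\|/2\le\|f\|_n\le2\|f\|$ for all $f\in W$.

**(F2)** With probability at least $1-2/N$, we have $\|h\|_\Gamma\le\|Zh\|_n+C\eta$ for all $h\in\mathbb R^N$ with $\|h\|_2\le2B$.

For (F1), take $\mathcal A$ to be the unit sphere of $W$. For (F2), take $\mathcal A=\{\sum_jh_jz_j:\|h\|_2\le2B\}$ and $u=\sqrt L$. The Gaussian width and the radius of this set are both at most $2BM$.

### A.2 The Lower Bound

**Lemma 2.** *For every $\beta\in\ell_2$, $\ \Psi(\beta)\le9600\,L\,\bar R_n(\mathcal H(\beta))$.*

*Proof.* Identify $V$ with a Euclidean space through an orthonormal basis, and put $v_j=|\beta_j|z_j$ for $j\le N$.

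*Step 1: A sum over scales.* For $\zeta>0$, let

$$G(\zeta)=\min_S\Big\{\zeta\|S\|_{\rm HS}^2+2\sum_j\|(I-S)v_j\|\Big\}.$$

Then $\Psi(\beta)=\eta G(\eta)$. Let $\eta_k=2^{-k}\eta$, and let $S_k$ be the minimizer for $\zeta=\eta_k$. Using $S_k$ as a competitor at $\eta_{k-1}$ gives

$$G(\eta_{k-1})\le G(\eta_k)+\eta_k\|S_k\|_{\rm HS}^2.$$

The choice $S=I$ shows that $G(\zeta)\le\zeta N\to0$ as $\zeta\to0$. Therefore

$$\Psi(\beta)\le\sum_{k\ge1}2^k\,\eta_k^2\|S_k\|_{\rm HS}^2. \tag{9}$$

*Step 2: A prior from the optimality conditions.* Fix $k$ with $S=S_k\ne0$. The subgradient condition provides vectors $u_j\in V$ such that

$$\|u_j\|\le1,\qquad(I-S)v_j=\|(I-S)v_j\|\,u_j,\qquad \eta_kS=\sum_ju_jv_j^T .$$

Hence

$$\eta_kS(I-S)^T=\sum_j\|(I-S)v_j\|\,u_ju_j^T$$

is symmetric and positive semidefinite. It follows that $S$ is symmetric and $S\succeq S^2$, so $0\preceq S\preceq I$.

Let $g$ be standard Gaussian in $V$. Set

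$$b_j=\frac{|\beta_j|\,\langle u_j,g\rangle}{5\sqrt L}\quad(j\le N),\qquad b_j=0\quad(j>N).$$

Then $P\{b\notin\mathcal H(\beta)\}\le2Ne^{-25L/2}\le1/48$. Put $n'=4^kn$ and $\epsilon=\sigma/\sqrt{n'}$. The regression function is

$$f=\sum_jb_jz_j=\frac{\eta_k}{5\sqrt L}\,Sg=\epsilon Sg .$$

*Step 3: The Bayes risk.* Suppose that $n'$ observations are drawn under this prior. Let $\hat\Sigma$ be the empirical Gram matrix of the orthonormal basis of $V$, so that $E\hat\Sigma=I$. Put $A=I+S\hat\Sigma S$. Given the data, $g$ is Gaussian with covariance $A^{-1}$. Thus $f$ is Gaussian with total variance $U=\epsilon^2\operatorname{tr}(SA^{-1}S)$.

By the Cauchy–Schwarz inequality and Step 2,

$$(\operatorname{tr}S^2)^2\le\operatorname{tr}(SA^{-1}S)\operatorname{tr}(SAS),\qquad E\operatorname{tr}(SAS)=\operatorname{tr}S^2+\operatorname{tr}S^4\le2\operatorname{tr}S^2 .$$

Markov's inequality now gives $U\ge\epsilon^2\|S\|_{\rm HS}^2/4$ with probability at least $1/2$.

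A centered Gaussian vector $\xi$ with $E\|\xi\|^2=U$ has $E\|\xi\|^4\le3U^2$. The Paley–Zygmund inequality yields $P(\|\xi\|^2\ge U/2)\ge1/12$. By the inequality of Anderson (1955), translating $\xi$ cannot decrease this probability.

Consequently, any estimator has loss at least $\epsilon^2\|S\|_{\rm HS}^2/8$ with probability at least $1/24$. With probability at least $1/48$, this event occurs together with $b\in\mathcal H(\beta)$. Hence

$$R_{n'}(\mathcal H(\beta))\ge\frac{\epsilon^2\|S\|_{\rm HS}^2}{384}=\frac{\eta_k^2\|S_k\|_{\rm HS}^2}{9600\,L}.$$

Substituting in (9) completes the proof. ∎

### A.3 An Oracle Inequality on the Sample

Both estimators minimize $\|Y-Zb\|_n^2+\operatorname{pen}(t,b)$ over a set of admissible pairs $(t,b)$, where

$$\operatorname{pen}(t,b)=\eta^2d_t+\eta\sum_jw_{tj}|b_j|,\qquad w_{tj}=\|(I-P_{F_t})Z_j\|_n .$$

For the LASSO, $t$ indexes the shapes and $\|b\|_2\le B$. For subset selection, $t$ is a set of at most $n^{2/3}$ indices that contains the support of $b$. In that case $F_t$ is the span of the corresponding columns, $d_t=|t|$, and the second term of the penalty vanishes.

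Let $\mu=(\int x_i\omega)_{i\le n}$. The next lemma follows the model selection argument of Birgé and Massart (2001), combined with the projection device of Dalalyan, Hebiri, and Lederer (2017).

**Lemma 3.** *Given the curves, with probability at least $1-3/N$, any minimizer $\hat b$ in either problem satisfies*

$$\|Z\hat b-\mu\|_n^2\le3\|Zb-\mu\|_n^2+4\operatorname{pen}(t,b)+4\eta^2$$

*for all admissible $(t,b)$.*

*Proof.* Let $\Pi_t$ be the projection onto $F_t+\mathbb R\mu$. In both problems, $\sum_tN^{-d_t}\le N$. Apply the bound $P(\chi^2_d>2d+3x)\le e^{-x}$ (Laurent and Massart 2000) with $x=(d_t+2)L$. With probability at least $1-1/N$,

$$\|\Pi_t\varepsilon\|_n^2\le8(d_t+1)\sigma^2L/n\le\eta^2(d_t+1)/2\quad\text{for all }t.$$

For the LASSO there are at most $N^2$ pairs $(t,j)$. So, with probability at least $1-2/N$,

$$|\langle\varepsilon,(I-\Pi_t)Z_j\rangle_n|\le\sigma\sqrt{6L/n}\;w_{tj}\le\eta w_{tj}/2\quad\text{for all }t,j.$$

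For subset selection, the left side is zero whenever $b_j\ne0$.

Write $e=Zb-\mu=\Pi_te+\sum_jb_j(I-\Pi_t)Z_j$. On the events above, every admissible pair satisfies

$$2|\langle\varepsilon,e\rangle_n|\le\tfrac12\|e\|_n^2+\operatorname{pen}(t,b)+\eta^2 .$$

The criterion, minus $\|\varepsilon\|_n^2$, therefore lies between $\frac12\|e\|_n^2-\eta^2$ and $\frac32\|e\|_n^2+2\operatorname{pen}(t,b)+\eta^2$. Use the lower bound at the minimizer and the upper bound at $(t,b)$. ∎

### A.4 Proof of Theorem 1

Let $K=K_t$ be the shape in the statement. The function $Q(S,b)$ is convex and coercive in $S$. It is affine in $b$ on the compact convex set $K\cap[0,\infty)^N$. By the minimax theorem (Sion 1958) and solidity,

$$\min_S\max_{b\in K}Q(S,b)=\Psi(K).$$

By (8), there is a single nonrandom subspace $F^*\subset V$ such that

$$\eta^2\dim F^*+\eta\sum_{j\le N}|b_j|\operatorname{dist}(z_j,F^*)\le4\Psi(K)\quad\text{for all }b\in K. \tag{10}$$

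Apply (F1) to each of the $N$ residuals $z_j-P_{F^*}z_j$ and to $\sum_{j>N}\beta_jz_j$. Intersect these events with those of (F2) and Lemma 3. The intersection has probability at least $1-C/n$, and we work on it.

The sample values of the elements of $F^*$ form a subspace of $\mathbb R^n$ of dimension at most $\dim F^*$. Its $\|\cdot\|_n$-distance from $Z_j$ is at most $2\operatorname{dist}(z_j,F^*)$. By (10), the projection onto this subspace gives the objective in (4) a value of at most $16\Psi(K)$. Lemma 1, applied to $\hat S$, then shows that

$$\operatorname{pen}(t,b)\le64\Psi(K)\quad\text{for all }b\in K.$$

Since $\beta^N\in\rho K$ and $K\subset\rho\Theta^N$, we obtain $\operatorname{pen}(t,\beta^N)\le64\rho^2\Psi(\Theta)$.

The pair $(t,\beta^N)$ is admissible, and $\|Z\beta^N-\mu\|_n\le2MBn^{-1/2}$ by (7). Lemma 3 gives

$$\|Z(\hat\beta-\beta^N)\|_n^2\le C\{\rho^2\Psi(\Theta)+\eta^2\}.$$

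By (F2) and (7), a bound of the same form holds for $\|\hat\beta-\beta\|_\Gamma^2$. Off our event the loss is at most $4M^2B^2$, which contributes at most $C/n$ to the risk. Finally, Lemma 2 and solidity give $\Psi(\Theta)\le CL\bar R_n(\Theta)$. ∎

### A.5 Proof of Theorem 2

We must replace an arbitrary subspace by the span of a few of the variables. The following lemma does this by a vertex argument in the manner of Beck and Fiala (1981). Siegel and Xu (2022) give related bounds for greedy approximation.

**Lemma 4.** *Let $b\in\mathbb R^N$, let $F\subset V$ have dimension $m$, and put $\Delta=\sum_j|b_j|\operatorname{dist}(z_j,F)$. For every real $k\ge8(m+1)$, there is $b'\in\mathbb R^N$ with $\|b'\|_0\le k$ and $\|b'-b\|_\Gamma\le62\Delta/\sqrt k$.*

*Proof.* Suppose that $b$ has $k'>k$ nonzero entries, and put $r_j=b_j(I-P_F)z_j$. Let $J$ be the set of indices in the support with $\|r_j\|\le2\Delta/k'$. Then $|J|\ge k'/2$. The Gram matrix of $(r_j)_{j\in J}$ has trace at most $2\Delta^2/k'$. So at most $k'/8$ of its eigenvalues exceed $16\Delta^2/k'^2$.

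Let $W$ consist of the vectors $u\in\mathbb R^J$ that are orthogonal to the corresponding eigenvectors and satisfy

$$\sum_{j\in J}u_jb_jP_Fz_j=0,\qquad\sum_{j\in J}u_j\|r_j\|=0 .$$

Then $\dim W\ge k'/2-k'/8-(m+1)\ge k'/4$. A vertex $u$ of the polytope $W\cap[-1,1]^J$ has at least $\dim W$ coordinates equal to $\pm1$. After changing its sign if necessary, at least $k'/8$ coordinates equal $-1$.

Replace $b_j$ by $(1+u_j)b_j$ for $j\in J$. The support now has size at most $7k'/8$. The value of $\Delta$ is unchanged, because $1+u_j\ge0$ and $\sum_ju_j\|r_j\|=0$. The distance moved is

$$\Big\|\sum_{j\in J}u_jr_j\Big\|\le\frac{4\Delta}{k'}\,\|u\|_2\le\frac{4\Delta}{\sqrt{k'}} .$$

Repeat until the support has size at most $k$. The total distance is at most $4\Delta k^{-1/2}\sum_{i\ge0}(7/8)^{i/2}\le62\Delta k^{-1/2}$. ∎

Fix $\beta\in\Theta$. By (8), there is a subspace for which $b=\beta^N$ satisfies $\eta^2m+\eta\Delta\le4\Psi(\beta)$. Put $k=32\Psi(\beta)/\eta^2+8$. Then $k\ge8(m+1)$ and $k\ge8\Delta/\eta$. Also, $k\le64MB/\eta+8\le n^{2/3}$. Lemma 4 and (7) give a vector $b'$, admissible in (3), with

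$$\|b'-\beta\|_\Gamma^2+\eta^2\|b'\|_0\le C\{\Psi(\beta)+\eta^2\}.$$

Apply (F1) to every space spanned by $\int X\omega$ and at most $n^{2/3}$ of $z_1,\dots,z_N$. There are at most $(N+1)^{n^{2/3}}$ such spaces, so the conclusions hold simultaneously with probability at least $1-1/n$. On this event, $\|Zb-\mu\|_n$ and $\|b-\beta\|_\Gamma$ agree within a factor of two for every admissible $b$. Lemma 3 now gives

$$\|\tilde\beta-\beta\|_\Gamma^2\le C\{\Psi(\beta)+\eta^2\}$$

with probability at least $1-C/n$. The first claim follows from Lemma 2.

To bound $R_n$ we may use $\Gamma$. Replace $\tilde\beta$ by a $\|\cdot\|_\Gamma$-nearest point of $\{b\in\mathbb R^N:\|b\|_2\le B\}$. The distance of this point from $\beta$ is at most $2\|\tilde\beta-\beta\|_\Gamma+MBn^{-1/2}$, and never exceeds $2MB$. Hence

$$R_n(\Theta)\le C\{\Psi(\Theta)+\eta^2\}. \tag{11}$$

The second claim follows from (11), Lemma 2, and the inclusion $\mathcal H(\beta)\subset\Theta$. ∎

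### A.6 Proof of Theorem 3

Choose $\beta\in\Theta$ with $\|\beta\|_\Gamma>0$. The two-point bound for $\pm n^{-1/2}\beta$ shows that $\liminf_n nR_n>0$, so $\gamma\le1$. Taking $F=\operatorname{span}(z_1,\dots,z_m)$ gives $\Delta_m\le MBm^{-a}$, so $\delta\ge a$.

Let $0<\delta'<\delta$. Projecting a subspace onto $V$ does not increase its distance from any $z_j$ with $j\le N$. Therefore $\Psi(\Theta)\le\eta^2m+2\eta\Delta_m$ for every $m$. With $m=\lceil\eta^{-1/(\delta'+1)}\rceil$, inequality (11) gives

$$R_n=O\big(\eta^{(2\delta'+1)/(\delta'+1)}\big).$$

Thus $\gamma\ge(2\delta+1)/(2\delta+2)>1/2$.

Now let $1/2<\gamma'<\gamma$. Then $\bar R_n=O(n^{-\gamma'})$, which proves the first claim in (b). By Lemma 2, $\Psi(\Theta)=O(Ln^{-\gamma'})$. By (8) and (7), each $\beta\in\Theta$ has a subspace $F$ with

$$\dim F=O(n^{1-\gamma'}),\qquad\sum_{j\ge1}|\beta_j|\operatorname{dist}(z_j,F)=O\big(\sqrt L\,n^{1/2-\gamma'}\big),$$

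uniformly in $\beta$. For large $m$, choose $n\asymp m^{1/(1-\gamma')}$ so that $\dim F\le m$. This gives $\delta\ge(\gamma'-1/2)/(1-\gamma')$, which is equivalent to $(2\delta+1)/(2\delta+2)\ge\gamma'$. The formula for $\gamma$ follows.

If $\Theta$ is convex, (10) applied to the closure of $\Theta^N$ provides one $F$ for all $\beta$. The same argument shows that the exchanged form of (6) has exponent at least $\delta$. It cannot have a larger exponent, since it is at least $\Delta_m$. This proves (a).

The sequence $n^{\gamma'}R_n$ is positive and tends to zero. It is therefore at least as large as all of its later terms for infinitely many $n$. For these $n$,

$$\bar R_n\le R_n\sum_{k\ge1}2^{k(1-2\gamma')}=O(R_n).$$

In the regularly varying case, the index of variation must be $-\gamma$. Potter's bounds then give $R_{4^kn}=O(4^{-k\gamma'}R_n)$ uniformly in $k$, with the same conclusion for all large $n$. Since $n^{-1}=O(R_n)$, part (b) follows. Corollary 1 is obtained by inserting (b) in Theorems 1 and 2. ∎

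### A.7 Proofs of the Propositions

*Proof of Proposition 1.* Write $\Theta=\{\beta:\sum_j\nu_j|\beta_j|\le1\}$, and let $\mathcal L$ be the closed span of the $z_j$. Regard a linear estimator with finite risk as $\sum_iy_ih_i$, where the $h_i$ are $\mathcal L$-valued functions of the curves. Define $S:\mathcal L\to\mathcal L$ by $Sf=\sum_iE\{f(x_i)h_i\}$.

Bessel's inequality for each $i$, followed by the Cauchy–Schwarz inequality, gives $\|S\|_{\rm HS}^2\le n\sum_iE\|h_i\|^2$. By Jensen's inequality, the risk at the regression function $f$ is at least

$$\|(I-S)f\|^2+\sigma^2\sum_iE\|h_i\|^2 .$$

Let $F$ be the subspace in Lemma 1, and let $m=\dim F$. We have $\Delta_m\le\sup_j\operatorname{dist}(z_j/\nu_j,F)$. Taking $f=z_j/\nu_j$ shows that the maximum risk is at least $(\Delta_m^2+\sigma^2m/n)/4$.

Since $\gamma<1$, Theorem 3 gives $\delta<\infty$. For any $\delta'>\delta$, infinitely many $m'$ satisfy $\Delta_{m'}\ge m'^{-\delta'}$. Take $n=\lceil m'^{\,2\delta'+1}\rceil$. Considering the cases $m\le m'$ and $m>m'$ shows that $R_n^{\rm lin}$ is at least a constant multiple of $n^{-2\delta'/(2\delta'+1)}$. Let $\delta'\downarrow\delta$, and note that $2\delta/(2\delta+1)=2-1/\gamma$. ∎

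*Proof of Proposition 2.* Let $\Pi$ be the projection onto the span of the vectors $|b_j|z_j$. Replacing $S$ by $\Pi S\Pi$ does not increase $Q(S,b)$. Hence $\Psi(b)$ depends only on the Gram matrix of these vectors.

The Gram matrix of the $z_j$ within a level is circulant. So, for vectors supported on one block, $\Psi$ is invariant under cyclic shifts. By concavity, $\Psi$ does not decrease when the entries of such a vector are replaced by their mean absolute value. This operation maps any single block of $\beta\in\mathcal B^s_{1,\infty}$ into $\mathcal B^s_{\infty,1}$.

Apply (8) to each of the $O(L)$ blocks of $\beta^N$, and take for $S$ the projection onto the sum of the resulting subspaces. This gives $\Psi(\mathcal B^s_{1,\infty})\le CL\,\Psi(\mathcal B^s_{\infty,1})$. By (11) and Lemma 2,

$$R_n(\mathcal B^s_{1,\infty})\le CL^2\big\{\bar R_n(\mathcal B^s_{\infty,1})+n^{-1}\big\}.$$

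The result follows from Theorem 3(b) and the inclusions $\mathcal B^s_{\infty,1}\subset\mathcal B^s_{p,q}\subset\mathcal B^s_{1,\infty}$. ∎

*Proof of Proposition 3.* For $i\ge1$, let $z_{i^2}\sim N(0,i^{-2})$ and $z_{i^2+1}\sim N(0,4^{-i})$, all independent. Let the remaining $z_j$ be zero. The span of the variables with $i\le m$ shows that $\Delta_{2m}^2\le2\sum_{i>m}i^{-6}$. Hence $\delta\ge5/2$ and $\gamma\ge6/7$.

Put $k=\lceil n^{1/4}\rceil$. Choose $i_*$ with $k^{-3/2}/2<2^{-i_*}\le k^{-3/2}$, and let $j_*=i_*^2+1=O(\log^2n)$. Let $\beta$ have the single nonzero entry $\beta_{j_*}=1/j_*$. Let $\Pi$ be the projection onto the span of $Z_{i^2}$, $i\le k$. Since $\dim V\le2\sqrt N$, with probability tending to one (F1) holds on $V$ and

$$\|\Pi\varepsilon\|_n\ge\tfrac\sigma2\sqrt{k/n},\qquad|\langle Z_{j_*},\varepsilon\rangle_n|\le\eta\|Z_{j_*}\|_n .$$

On this event, fix any $\lambda$ and put $e=Z(\hat\beta_\lambda-\beta)$. If coordinate $j_*$ of $\hat\beta_\lambda$ is zero, independence of the $z_j$ shows that the loss is at least $4^{-i_*}j_*^{-2}\ge cn^{-3/4}(\log n)^{-4}$.

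Otherwise, the optimality conditions give $|\langle Z_j,\varepsilon-e\rangle_n|\le\lambda$ for all $j$, with equality at $j_*$. Hence $\lambda\le2k^{-3/2}(\|e\|_n+\eta)$. By (F1), any $\|\cdot\|_n$-unit vector $\sum_{i\le k}\alpha_iZ_{i^2}$ has $\sum_i\alpha_i^2i^{-2}\le4$, and so $\sum_i|\alpha_i|\le2k^{3/2}$. Therefore

$$\|\Pi(\varepsilon-e)\|_n\le2k^{3/2}\lambda\le4(\|e\|_n+\eta).$$

It follows that $\frac\sigma2\sqrt{k/n}\le5\|e\|_n+4\eta$. Since $\eta=o(\sqrt{k/n})$, the loss is at least $\|e\|_n^2/4\ge cn^{-3/4}$. ∎
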